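# An Exponential Memory–Sample Trade-off for Non-stationary Stochastic Bandits with a Mean Gap

Claude

*Autonomous unpublished manuscript*

### Abstract

Allesiardo, Féraud and Maillard showed that successive elimination with random shuffling finds the best of $K$ non-stationary arms in $\tilde O(K/\Delta^2)$ plays, where $\Delta$ is their *mean gap*. Their algorithm stores one estimate per arm, whereas a constant number of estimates suffices for stationary rewards. We determine how far this memory can be reduced. For small $\Delta$, failure probability $\delta\le 1/8$ and $\log_2K\le m\le cK$, every player with $m$ bits of memory needs
$$\Omega\Big(\frac{K}{\Delta^2}\log\frac1\delta\,\Big(1+\frac1{K\Delta}\Big)^{cK/m}\Big)$$
plays, where $c>0$ is an absolute constant. This holds even if the same arm is optimal at every time-step. For $\Delta=1/K$ the bound is $2^{\Omega(K/m)}$, and the regret is $\Omega(\sqrt{KT})$ for all horizons $T$ from $K^3$ to $2^{\Omega(K/m)}$. For $m\ge C\log(K/\Delta)$ and fixed $\delta$, we give algorithms that match the exponent: up to a constant factor when the same arm is always optimal, and up to a logarithmic factor in general.

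## 1 Introduction

In a multi-armed bandit problem, a player repeatedly selects one of $K$ arms and sees the reward of that arm alone. She is judged by her *sample complexity*, the time she takes to name the best arm reliably, or by her *regret*, the reward she loses by playing other arms. Most algorithms keep a statistic for each arm. When $K$ is large, it matters whether all these statistics are needed.

In the **stationary** problem they are not. SUCCESSIVE ELIMINATION [7] uses $K$ empirical means, but Liau et al. [10] obtain logarithmic regret with $O(1)$ words of memory. Assadi and Wang [3] identify the best arm with the optimal number of plays for a known gap while storing a single arm.

In the **adversarial** problem, the minimax regret is of order $\sqrt{KT}$. Small memory is compatible with sublinear regret, both with full information [12] and with bandit feedback [6]. Identification is harder. Srinivas et al. [16] remarked that finding the best expert in hindsight contains set disjointness, and Brukhim et al. [6] used disjointness to show that lookahead identification needs $\Omega(K)$ bits. These are the results closest to ours. They concern a prescribed horizon, and the good arm is not promised to be ahead throughout. They do not say whether a player can make up for a small memory by watching a persistently best arm for longer.

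The **mean gap** model of Allesiardo, Féraud and Maillard [2] lies between the two. Means may change at every step, but one arm stays ahead on average from the start of the game. Their algorithm SER3, which reshuffles the round-robin of SUCCESSIVE ELIMINATION, has sample complexity $O(\frac K{\Delta^2}\log\frac K{\delta\Delta})$ and regret $O(\frac K\Delta\log\frac{KT}\Delta)$, as in the stationary case. Related models, all with unrestricted memory, include the adversarial regime with a gap [14], best-of-both-worlds identification [1] and identification under common shifts [17].

**Our contribution.** We show that the agreement between the stationary and mean gap guarantees depends on memory. With $m$ bits, the sample complexity is multiplied by $(1+\frac1{K\Delta})^{\Omega(K/m)}$, for small $\Delta$ and $\delta$ and for $\log_2K\le m\le cK$ (Theorem 1). Up to a horizon of this exponential order, the assumption gives no improvement over the adversarial regret (Theorem 2). Exponential costs of small memory are known for learning parities [13]. We know of no earlier one for best arm identification with $K$ unstructured arms.

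We complement the lower bound with two algorithms (Theorems 3 and 4). When one arm is optimal at every step, we obtain the logarithm of the optimal sample complexity up to constants, for fixed $\delta$ and $C\log(K/\Delta)\le m\le cK$. When $1/K\le\Delta\le c$, the memory required for the guarantee of SER3 is $1/\Delta$ up to logarithmic factors, which can be far below $K$.

Section 2 defines the model. Section 3 gives the construction and the lower bounds, Section 4 the algorithms, and Section 5 three examples.

## 2 Setting

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, which we do not optimize. Throughout, $K\ge2$ and $\Delta,\delta\in(0,1/2]$.

**The problem.** An instance is fixed before the game. It assigns to each arm $k\in[K]$ and time $t\ge1$ a distribution on $[0,1]$ with mean $\mu_k(t)$. Rewards are drawn independently. Given the optimal arm $k^*$, write
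$$\Delta_k(t)=\mu_{k^*}(t)-\mu_k(t),\qquad G_k(t,t')=\sum_{t<s\le t'}\Delta_k(s).$$

**The notion of gap.** We treat the mean gap of [2] together with two neighbouring notions. They are indexed by a number $\kappa$ that appears in the bounds.

**Definition 1.** *An instance belongs to $\mathcal C_\kappa(\Delta)$ if it has an arm $k^*$ such that the following holds for all $k\ne k^*$.*

- *Instantaneous gap, $\kappa=\infty$: $\Delta_k(t)\ge\Delta$ for all $t$.*
- *Mean gap, $\kappa=K$: for all $\tau\ge\log(K/\delta)$ and all consecutive rounds $I_1,\dots,I_\tau$ starting at time 1 with $K=|I_1|\ge\dots\ge|I_\tau|\ge2$,*
$$\frac1\tau\sum_{i=1}^\tau\frac1{|I_i|}\sum_{t\in I_i}\Delta_k(t)\ge\Delta.\tag{1}$$
- *Running gap, $\kappa=1$: $G_k(0,t)\ge\Delta t$ for all $t$.*

*The subclass $\mathcal D_\kappa(\Delta)$ consists of the instances that also satisfy $\Delta_k(t)\ge0$ for all $k$ and $t$. We set*
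$$\rho=\frac1{\kappa\Delta}.$$

Condition (1) is Assumption 1 of [2], with the gap used in their Theorem 1. We read their set of possible round-robin realizations as the set of non-increasing sequences of sizes. The lower bounds do not depend on this reading: our hard instances satisfy (1) for every $\tau\ge1$ and all non-increasing sizes in $[K]$. The running gap is the analogue for means of the condition in [14].

**The notion of memory.** An *$m$-bit player* has a state $Z_t\in\{0,1\}^m$, with $Z_0$ fixed. At time $t$ she draws fresh randomness $U_t$, plays $k_t=f_t(Z_{t-1},U_t)$, receives a reward $y$, and sets $Z_t=g_t(Z_{t-1},U_t,y)$. She may then stop and output an arm, as a function of $(t,Z_t)$. These functions are arbitrary and may depend on $K,\Delta,\delta,\kappa$ and the horizon. In particular, computation and the clock are free.

**The notion of sample complexity.** A player has sample complexity at most $n$ on a class if, on each instance of the class, she stops by time $n$ and outputs $k^*$ with probability at least $1-\delta$.

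**The notion of regret.** The regret at horizon $T$ is $R(T)=\sum_{t\le T}\Delta_{k_t}(t)$.

## 3 Best Arm Identification with Bounded Memory

In this section we assume
$$\kappa\in\{1,K\},\qquad \Delta\le c,\qquad \log_2K\le m\le cK.\tag{2}$$
The value $c=10^{-9}$ is sufficient.

### 3.1 Sequences that defeat a small memory

**One epoch.** Time is divided into epochs, each made of two equal halves. Rewards are Bernoulli. In epoch $j$ the optimal arm has an advantage $\varepsilon_j\in[0,1/4]$. Every other arm follows one of the three patterns of Figure 1, chosen independently across arms and epochs.

| Arm | First half | Second half | Probability |
|---|---|---|---|
| optimal | $1/2+\varepsilon_j$ | $1/2+\varepsilon_j$ | $1$ |
| suboptimal | $1/2$ | $0$ | $1/4$ |
| suboptimal | $0$ | $1/2$ | $1/4$ |
| suboptimal | $0$ | $0$ | $1/2$ |

Figure 1: Mean rewards in epoch $j$.

The optimal arm is the only one that is good in both halves. Within either half it resembles about $K/4$ others, so the player has to carry information across the midpoint. For $\varepsilon_j=0$, the patterns form the hard distribution for set disjointness of Bar-Yossef et al. [5]. We will show that the player needs of order $K/m$ epochs.

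**Growth of the epochs.** Each epoch increases the lead of the optimal arm. The lead pays for a longer period in which some instantaneous gaps vanish, so the epochs can grow geometrically without violating (1). Set $c_0=10^{-6}$ and let $L\ge1$ be a parameter. There are $r=\lfloor c_0K/m\rfloor$ epochs $(t_{j-1},t_j]$, where
$$t_0=0,\qquad t_1=2\Big\lfloor\frac{c_0KL}{2\Delta^2}\Big\rfloor,\qquad t_{j+1}=t_j+2\Big\lfloor\frac{\rho t_j}{64}\Big\rfloor\quad(j\ge1).\tag{3}$$
After $t_r$, the optimal arm has mean 1 and the others have mean 0. Let $P_k$ be the law of the patterns and of the game when arm $k$ is optimal.

**Lemma 1.** *Under (2), if $\varepsilon_1=\Delta$, then every instance drawn under $P_k$ belongs to $\mathcal D_\kappa(\Delta)$. Moreover,*
$$t_r\ge\frac{c_0KL}{2\Delta^2}(1+\rho)^{c_0K/(128m)}.$$

**What the player can learn.** The next lemma accounts for both sources of information: the patterns that she remembers, and the advantages that she may detect directly.

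**Lemma 2.** *Let $n\le t_r$, and let $\lambda_j$ be the number of steps of epoch $j$ in $[1,n]$. For any $m'$-bit player and any function $\hat k$ of $Z_n$,*
$$\frac1K\sum_kP_k(\hat k=k)\le\frac1K+\frac1{10}+200\sigma,\qquad\text{where}\quad\sigma=\frac1K\Big(42m'r+56\sum_j\lambda_j\varepsilon_j^2\Big).$$

The proof for one epoch adapts the conditioning and cut-and-paste argument of [5]. Epochs are combined through an approximate chain rule for the Hellinger distance, of the kind found in [8, 9]. The count $K/m$ is analogous to that in Shamir's hide-and-seek problem [15].

### 3.2 Analysis

The proofs of all results are in the appendix.

**Theorem 1.** *Under (2) and for $\delta\le1/8$, the sample complexity of every $m$-bit player on $\mathcal D_\kappa(\Delta)$ is at least*
$$c\,\frac K{\Delta^2}\log\frac1\delta\,\Big(1+\frac1{\kappa\Delta}\Big)^{cK/m}.$$

The optimal arm can also be given a small advantage at every step without being revealed. This turns the bound into one on the regret.

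**Theorem 2.** *Under (2) and for $T\ge K/\Delta^2$, every $m$-bit player has an instance in $\mathcal D_\kappa(\Delta)$, with $k^*$ strictly best at every step, on which*
$$\mathbb E[R(T)]\ge c\min\Big\{\sqrt{KT},\ \frac K\Delta\Big(1+\frac1{\kappa\Delta}\Big)^{cK/m}\Big\}.$$

**Remark 1.** These instances contain no switch of the best arm, and the player is not asked to perform well outside the class.

## 4 Algorithms with Bounded Memory

Both algorithms keep a champion and compare it with successive groups of arms. Fix an integer $M\in[K]$, and split $[K]$ into $q=\lceil K/M\rceil$ consecutive groups $A_1,\dots,A_q$ of size at most $M$.

**The cost of a late start.** A comparison that starts late must last long enough for the gap to reappear. Let $t_{\min}=2K\lceil\log(K/\delta)\rceil$.

**Lemma 3.** *On $\mathcal C_\kappa(\Delta)$, for $k\ne k^*$, even $t\ge t_{\min}$ and even $w>0$,*
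$$G_k(t,t+w)\ge\Delta w-4t/\kappa.$$

**Short counters.** The procedure COUNT$(S,w,\nu)$, defined for $|S|\nu\le w$, runs for $w$ steps. It has a counter $X_k$ for each $k\in S$, initially zero and capped at $2\nu$. At each step it selects at most one arm, each arm of $S$ having probability $\nu/w$. It plays the selected arm and increments its counter with probability equal to the reward. If no arm is selected, it plays arm 1 and ignores the reward.

**An algorithm for an unknown gap.** Algorithm 1 tries decreasing guesses $d_i$ of the gap:
$$d_0=1,\qquad\rho_i=\frac1{\kappa d_i},\qquad d_{i+1}=\frac{d_i}{2+\rho_i},\qquad\nu_i=\Big\lceil\frac{768}{d_i^2}\log\frac{8K(i+2)^2}\delta\Big\rceil.$$
For each guess, one pass selects a champion and a second pass checks it. In both algorithms, $t$ is the number of steps already played.

---

**Algorithm 1** TOURNAMENT WITH GROWING WINDOWS

Play arbitrarily for $t_{\min}$ steps and set $a=1$. For phases $i=0,1,\dots$:

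1. For $j=1,\dots,q$, run COUNT$(A_j\cup\{a\},w,\nu_i)$ with $w=2\lceil8\rho_it\rceil+2M\nu_i$. After each call, replace $a$ by an arm with the largest counter.
2. Make a second pass with the same rule for $w$, keeping $a$ fixed.
3. If $X_a-X_k\ge\nu_id_i/2$ for all $k\ne a$ in every call of the second pass, output $a$.

---

Write $b=\log\big(\frac4\Delta\log\frac K\delta\big)$.

**Theorem 3.** *For $\kappa\in\{1,K,\infty\}$, on every instance of $\mathcal C_\kappa(\Delta)$ and with probability at least $1-\delta$, Algorithm 1 uses $O(Mb+\log K)$ bits and outputs $k^*$ within*
$$O\Big(\frac K{\Delta^2}\log\frac K{\delta\Delta}\,(1+\rho)^{260K/M}\Big)$$
*steps. If $\Delta$ is known, halting after the first phase with $d_i\le\Delta$ makes the memory bound deterministic.*

**One bit per arm.** On $\mathcal D_\kappa(\Delta)$, an arm that is beaten on any interval is suboptimal. It is then enough to remember which arms have been beaten. Set
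$$J=\Big\lceil\frac{4K^2}\Delta\log\frac{4K}\delta\Big\rceil,\qquad\nu=\Big\lceil\frac{768}{\Delta^2}\log\frac{8KJ}\delta\Big\rceil.$$

---

**Algorithm 2** TOURNAMENT WITH MARKS

Play arbitrarily for $t_{\min}$ steps and set $a=1$. For $j=1,\dots,q$:

1. Set $S=A_j\cup\{a\}$, with all arms unmarked, and $w=2J(\lceil4\rho t/J\rceil+\nu)$.
2. Repeat $J$ times: draw $(k',k)$ uniformly from $S\times S$, run COUNT$(\{k',k\},w/J,\nu)$, and mark $k$ if $X_{k'}-X_k>\nu\Delta/8$.
3. Replace $a$ by an unmarked arm of $S$, if there is one.

Output $a$.

---

**Theorem 4.** *For $\kappa\in\{1,K,\infty\}$, Algorithm 2 uses $M+O(b+\log K)$ bits, and its sample complexity on $\mathcal D_\kappa(\Delta)$ is*
$$O\Big(\frac{K^3}{\Delta^3}\log^2\frac K{\delta\Delta}\,(1+\rho)^{16K/M}\Big).$$

**Comparison with the lower bound.** Theorems 1 and 4 determine the trade-off on a logarithmic scale.

**Corollary 1.** *Let $\delta=1/8$, $\kappa\in\{1,K\}$, $\Delta\le c$ and $C\log(K/\Delta)\le m\le cK$. The optimal sample complexity $n^*$ of $m$-bit players on $\mathcal D_\kappa(\Delta)$ satisfies*
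$$\log n^*=\Theta\Big(\log\frac K\Delta+\frac Km\log\Big(1+\frac1{\kappa\Delta}\Big)\Big).$$
*On $\mathcal C_\kappa(\Delta)$ the same lower bound holds, and the upper bound holds with the second term multiplied by $b$.*

**Corollary 2.** *Let $\delta=1/8$ and $1/K\le\Delta\le c$. Sample complexity $O(\frac K{\Delta^2}\log\frac K\Delta)$ on $\mathcal C_K(\Delta)$ is attainable with $O(b/\Delta+\log K)$ bits. Any player that attains it with $m\ge\log_2K$ bits has $m=\Omega\big(1/(\Delta\log\log\frac K\Delta)\big)$.*

**Remark 2.** Running either algorithm with $\delta=1/T$ and then playing its output gives expected regret at most its sample complexity plus one. The exponential term in Theorem 2 therefore has the right form, up to the same losses in the exponent.

## 5 Examples

We take $\delta=1/8$, $K$ large and $C\log K\le m\le cK$.

**Problem 1: Mean gap $1/K$.** SER3 needs $O(K^3\log K)$ plays. With $m$ bits, the optimal number of plays on $\mathcal D_K(1/K)$ is $2^{\Theta(K/m+\log K)}$. For $m=\sqrt K$ this is $2^{\Theta(\sqrt K)}$. The regret of SER3 is $O(K^2\log(KT))$, while every $m$-bit player has worst-case regret $\Omega(\sqrt{KT})$ for $K^3\le T\le K^32^{cK/m}$.

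**Problem 2: Instantaneous gap $1/K$.** Here $\rho=0$. Algorithm 1 with $M=1$ needs $O(K^3\log K)$ plays and $O(\log K)$ bits, however the means drift. The cost in Problem 1 is thus caused by averaging the gap over time.

**Problem 3: A small constant gap.** Under the mean gap, two counters suffice for $O(K\log K)$ plays. Under the running gap, the optimal number of plays on $\mathcal D_1(\Delta)$ is $2^{\Theta(K/m+\log K)}$. Requiring (1) for all round-robin realizations therefore makes an exponential difference to a player with small memory.

## 6 Conclusion

Random shuffling carries the stationary guarantees over to instances with a mean gap, but the constant memory of the stationary problem does not carry over. Below about $\min\{K,1/\Delta\}$ bits, the sample complexity grows exponentially in the inverse of the memory. We found the order of the exponent when one arm is optimal at every step. When instantaneous gaps may be negative, our bounds on the exponent differ by the counter length $b$, and we do not know whether this factor is necessary.

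## A Technical results

For laws $P,Q$ on a finite set, let $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. The Hellinger distance $h$ is a metric and does not increase under marginalization, and $h^2$ is jointly convex. We use the standard inequalities
$$\mathrm{TV}\le\sqrt2\,h,\qquad h^2\le\tfrac12\mathrm{KL},\qquad\mathrm{kl}(\tfrac12,\tfrac12+\varepsilon)\le4\varepsilon^2\quad(0\le\varepsilon\le\tfrac14),\tag{4}$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws.

Suppose that $\Pi$ has law $P$ or $Q$ according to a uniform bit $B$, and let $W=(P+Q)/2$. Then
$$I(B;\Pi)=\tfrac12\mathrm{KL}(P\|W)+\tfrac12\mathrm{KL}(Q\|W)\ge h^2(P,W)+h^2(Q,W)\ge\tfrac12h^2(P,Q).\tag{5}$$

### A.1 Proof of Lemma 1

**Step 1. Length of the construction.** We have $t_1\ge c_0KL/(2\Delta^2)$, so $\rho t_1\ge c_0/(2\Delta^3)\ge64$. For $j\ge1$, (3) then gives
$$\rho t_j/64\le t_{j+1}-t_j\le\rho t_j/32.$$
The bound on $t_r$ follows from $1+\rho/64\ge(1+\rho)^{1/64}$ and $r-1\ge c_0K/(2m)$.

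**Step 2. The lead of the optimal arm.** Fix a suboptimal arm $k$ and put $F(u,n)=G_k(u,n)-\Delta(n-u)$. All gaps are non-negative. They are at least $\Delta$ in epoch 1 and after $t_r$. Their average over any complete epoch is at least $1/4$, because arm $k$ has mean zero in at least one half.

If $n\le t_1$, then $F(u,n)\ge0$ for all $u\le n$. Now let $t_j<n\le t_{j+1}$ with $1\le j<r$. A complete epoch contributes a non-negative amount to $F(u,n)$. An incomplete one contributes at least $-\Delta\rho t_j/32=-t_j/(32\kappa)$. At most two epochs are incomplete, so
$$F(u,n)\ge-\frac{t_j}{16\kappa},\qquad F(0,n)\ge\Big(\frac14-\Delta\Big)t_j-\frac{t_j}{32}\ge\frac{t_j}{16}.$$
Steps after $t_r$ only add non-negative terms. Hence, for all $u\le n$,
$$F(0,n)\ge0,\qquad F(u,n)\ge-F(0,n)/\kappa.\tag{6}$$
This settles the case $\kappa=1$.

**Step 3. The mean gap.** Let $\kappa=K$. Take any $\tau\ge1$ consecutive rounds with non-increasing sizes in $[K]$, covering $[1,n]$. Put $\omega_t=1/|I_i|$ for $t\in I_i$. These weights are non-decreasing, lie in $[1/K,1]$ and sum to $\tau$. Summation by parts and (6) give
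$$\sum_{t\le n}\omega_t(\Delta_k(t)-\Delta)=\omega_1F(0,n)+\sum_{u=1}^{n-1}(\omega_{u+1}-\omega_u)F(u,n)\ge\frac{F(0,n)}K-\frac{F(0,n)}K=0.$$
This is (1). □

### A.2 Proof of Lemma 2

Freeze the state after time $n$. Let $P_0$ be the reference law in which all $K$ arms follow the suboptimal patterns during the $r$ epochs. The first three steps compare $P_k$ with $P_0$ over one epoch. The last step combines the epochs.

**Step 1. A product structure.** Fix an epoch $j$ and a state $z$ at its start. Generate the patterns from independent uniform variables $D_k\in\{1,2\}$ and $B_k\in\{0,1\}$: arm $k$ has mean $B_k/2$ in half $D_k$, and mean zero in the other half. Let $\Pi$ be the pair of states at the middle and at the end of the epoch.

Fix $k$ and condition on $D_{-k}=(D_l)_{l\ne k}$. Let $Q_{u,v}$ be the law of $\Pi$ when arm $k$ has means $u$ and $v$ in the two halves. Given $D_{-k}$, the means of the other arms in the two halves depend on disjoint sets of bits $B_l$, and so are independent. The second half depends on the first only through the middle state. Therefore
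$$Q_{u,v}(z',z'')=\phi_u(z')\,\psi_v(z''\mid z')$$
for some laws $\phi_u$ and kernels $\psi_v$. Writing $+$ for the mean $1/2+\varepsilon_j$, we get $Q_{0,0}Q_{+,+}=Q_{+,0}Q_{0,+}$ pointwise. Thus
$$h(Q_{0,0},Q_{+,+})=h(Q_{+,0},Q_{0,+}).\tag{7}$$
Define the following functions of $D_{-k}$:
$$\alpha_k=h(Q_{0,0},Q_{1/2,0}),\quad\beta_k=h(Q_{0,0},Q_{0,1/2}),\quad\alpha'_k=h(Q_{1/2,0},Q_{+,0}),\quad\beta'_k=h(Q_{0,1/2},Q_{0,+}).$$

**Step 2. The two sources of information.** Work under $P_0$, with the epoch started from $z$. Applying (5) conditionally on $D$ gives $I(B_k;\Pi\mid D)\ge\frac14\mathbb E[\alpha_k^2+\beta_k^2]$. The bits $B_k$ are independent given $D$, and $\Pi$ has $2m'$ bits. Hence
$$\sum_k\mathbb E[\alpha_k^2+\beta_k^2]\le4I(B;\Pi\mid D)\le8m'\log2\le6m'.\tag{8}$$

Let $N_k^1$ and $N_k^2$ count the plays of $k$ in the two halves, up to time $n$. By (4), data processing and the usual decomposition of the divergence over plays [4],
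$$\mathbb E[\alpha_k'^2]\le2\varepsilon_j^2\,\mathbb E_0[N_k^1\mid D_k=1,B_k=1]\le8\varepsilon_j^2\,\mathbb E_0[N_k^1].$$
The last inequality holds because the conditioning event has probability $1/4$. In the same way, $\mathbb E[\beta_k'^2]\le8\varepsilon_j^2\,\mathbb E_0[N_k^2]$. Summing over arms,
$$\sum_k\mathbb E[\alpha_k'^2+\beta_k'^2]\le8\lambda_j\varepsilon_j^2.\tag{9}$$

**Step 3. One epoch.** Given $D_{-k}$, the law of $\Pi$ under $P_k$ is $Q_{+,+}$. Under $P_0$ it is
$$Q=\tfrac12Q_{0,0}+\tfrac14Q_{1/2,0}+\tfrac14Q_{0,1/2}.$$
Convexity gives $h(Q,Q_{0,0})\le(\alpha_k+\beta_k)/2$. With (7) and the triangle inequality,
$$h(Q,Q_{+,+})\le\tfrac32(\alpha_k+\beta_k)+\alpha'_k+\beta'_k.$$
By Cauchy–Schwarz, the square of the right side is at most $7(\alpha_k^2+\beta_k^2+\alpha_k'^2+\beta_k'^2)$.

Let $e_{j,k}(z)$ be the squared Hellinger distance between the laws, under $P_0$ and $P_k$, of the state at the end of epoch $j$ started from $z$. Averaging over $D_{-k}$ by convexity, and using (8) and (9), we obtain for every $z$
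$$\sum_ke_{j,k}(z)\le42m'+56\lambda_j\varepsilon_j^2.\tag{10}$$

**Step 4. All epochs.** Patterns are independent across epochs, so $(Z_{t_j})_{j\le r}$ is a Markov chain under $P_0$ and under each $P_k$. Put
$$H_{j,k}=\sum_{i\le j}e_{i,k}(Z_{t_{i-1}}).$$
This quantity is known at the start of epoch $j$. By (10), $\frac1K\sum_kH_{r,k}\le\sigma$ on every path.

Let $\eta=1/200$. Define a path law $P'_k$ that uses the transition of $P_k$ in epoch $j$ if $H_{j,k}\le\eta$, and that of $P_0$ otherwise. We claim that $h^2(P_0,P'_k)\le\eta$.

Call $1-h^2$ the affinity. We show by backward induction on $j$ that, after any history of $j$ epochs with $H_{j,k}=x\le\eta$, the two laws of the remaining path have affinity at least $1-\eta+x$. This is clear for $j=r$. Otherwise, let $e$ be the next term of the sum.

- If $x+e>\eta$, all later transitions agree and the affinity is 1.
- If $x+e\le\eta$, the affinity is at least $(1-e)(1-\eta+x+e)\ge1-\eta+x$.

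Taking $j=0$ proves the claim.

The laws $P_k$ and $P'_k$ give the same mass to each path with $H_{r,k}\le\eta$. Therefore
$$P_k(\hat k\ne k)\ge P'_k(\hat k\ne k,\ H_{r,k}\le\eta)\ge P_0(\hat k\ne k)-P_0(H_{r,k}>\eta)-\sqrt{2\eta}.$$
By Markov's inequality, the average of the right side over $k$ is at least $1-1/K-200\sigma-1/10$. □

### A.3 Proof of Theorem 1

Take $L=\log(1/\delta)$, $\varepsilon_1=\Delta$, and $\varepsilon_j=0$ for $j\ge2$. Modify the player so that, on stopping, she stores her output and plays arm 1 forever. This takes at most $m'=2m$ bits. Let $\hat k$ be the output stored at time $t_r$, or arm 1 if there is none.

Let $P_k^0$ be the version of $P_k$ in which $\varepsilon_1=0$ as well. We show that under $P_k^0$ the player often errs after few early plays of $k$. We then change measure as in [11].

**Step 1. The player errs.** For the laws $P_k^0$, Lemma 2 applies with $\sigma\le84c_0$. Since $K\ge1/c$, it gives
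$$\frac1K\sum_kP_k^0(\hat k\ne k)\ge\frac45.$$

**Step 2. Arm $k$ is rarely played in epoch 1.** Use the notation of A.2 for epoch 1, and let $\ell=20t_1/K$. Under $P_k^0$, the first half has the same law as under $P_0$ given $D_k=1,B_k=1$. Hence
$$P_k^0(N_k^1>\ell)\le4\,\mathbb E_0[N_k^1]/\ell.$$

For the second half, condition on $D_{-k}$ and compare the means $(1/2,1/2)$ and $(0,1/2)$ for arm $k$. The two second halves differ only in the law of their initial state, and $\mathrm{TV}(\phi_{1/2},\phi_0)\le\sqrt2\,\alpha_k$. Hence
$$P_k^0(N_k^2>\ell)\le4\,\mathbb E_0[N_k^2]/\ell+\sqrt2\,\mathbb E[\alpha_k].$$
Averaging over $k$ and using (8),
$$\frac1K\sum_kP_k^0(N_k^1+N_k^2>2\ell)\le\frac{4t_1}{K\ell}+\sqrt{\frac{24m}K}\le\frac14.$$

**Step 3. Change of measure.** Draw $k$ uniformly. Let $\bar P^0$ and $\bar P$ be the resulting joint laws of $k$ and the game under $P_k^0$ and $P_k$. By Steps 1 and 2, the event
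$$E=\{\hat k\ne k,\ N_k^1+N_k^2\le2\ell\}$$
has $\bar P^0(E)\ge1/2$.

Let $\tilde P$ be the law in which the advantage $\Delta$ applies only to the first $\lfloor2\ell\rfloor$ plays of $k$ in epoch 1. Then $\tilde P(E)=\bar P(E)$, and
$$\mathrm{KL}(\bar P^0\|\tilde P)\le8\ell\Delta^2\le160c_0L.$$
Data processing and the inequality $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ give
$$\bar P(E)\ge\tfrac14\delta^{320c_0}\ge\tfrac14\delta^{1/4}>\delta,$$
where the last step uses $\delta\le1/8$.

So on some instance of the mixture, the player fails to output $k^*$ by time $t_r$ with probability greater than $\delta$. Lemma 1 places this instance in $\mathcal D_\kappa(\Delta)$ and bounds $t_r$ from below. □

### A.4 Proof of Theorem 2

Take $L=1$ and $n=\min\{T,t_r\}$, so that $n\ge t_1\ge c_0K/(2\Delta^2)$. Set $\varepsilon_1=\Delta$, and $\varepsilon_j=\varepsilon=\sqrt{c_0K/(2n)}\le\Delta$ for $j\ge2$. Every suboptimal play costs at least $\varepsilon$.

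Fix $t\le n$, and modify the player so that she overwrites her state with $k_t$ at time $t$. Lemma 2, applied at time $t$, has
$$\sigma\le42c_0+56(t_1\Delta^2+n\varepsilon^2)/K\le126c_0.$$
Thus $\frac1K\sum_kP_k(k_t=k)\le1/5$.

Summing over $t\le n$, the regret averaged over the construction is at least $\frac45\varepsilon n=\frac45\sqrt{c_0Kn/2}$. Later steps add non-negative regret. Some instance attains the average, and Lemma 1 gives the stated bound. □

### A.5 Proof of Lemma 3

The case $\kappa=\infty$ is immediate. For $\kappa=1$, use $G_k(0,t+w)\ge\Delta w$ and $G_k(0,t)\le t$.

For $\kappa=K$, write $t=pK+s$ with $0\le s<K$. Cover $[1,t]$ by $\lceil t/K\rceil$ rounds of non-increasing sizes at least 2, as follows.

- If $s\ne1$, take $p$ rounds of size $K$, followed by one of size $s$ if $s>0$.
- If $s=1$, then $K\ge3$ because $t$ is even. Take $p-1$ rounds of size $K$, one of size $K-1$ and one of size 2.

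Append $w/2$ rounds of size 2. Since $t\ge t_{\min}$, condition (1) applies. Each of the first $\lceil t/K\rceil$ rounds contributes at most 1 to the outer sum, so
$$\lceil t/K\rceil+\tfrac12G_k(t,t+w)\ge\Delta w/2.$$
Finally, $\lceil t/K\rceil\le2t/K$. □

### A.6 Proof of Theorem 3

**Step 1. Accuracy of the counters.** Consider a call to COUNT, conditionally on the past. Let $\bar\mu_k$ be the average mean of arm $k$ over its window. Before capping, $X_k$ is a sum of independent Bernoulli variables with total mean $\nu\bar\mu_k\le\nu$. For $x\le1$, Bernstein's inequality gives
$$P\big(|X_k/\nu-\bar\mu_k|\ge x\big)\le2\exp(-\nu x^2/3).\tag{11}$$
The cap is not reached when the uncapped deviation is below $x$, so (11) also holds for the capped counter.

Phase $i$ uses at most $2(K+q)\le4K$ counters in total. Since $\sum_{i\ge0}(i+2)^{-2}<1$, with probability at least $1-\delta$ every counter of every phase $i$ has error less than $d_i/16$. We work on this event.

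**Step 2. Correctness.** All windows start after an even time $t\ge t_{\min}$ and have even length. In phase $i$ we have $w\ge16t/(\kappa d_i)$, so Lemma 3 gives
$$\bar\mu_{k^*}-\bar\mu_k\ge\Delta-d_i/4\qquad(k\ne k^*).$$
If $a\ne k^*$ in the second pass, the call containing $k^*$ has $(X_a-X_{k^*})/\nu_i\le d_i/4+d_i/8<d_i/2$. So a wrong arm is never output.

Let $i_*\ge1$ be the first index with $d_{i_*}\le\Delta$. In phase $i=i_*$, every call containing $k^*$ has $(X_{k^*}-X_k)/\nu_i\ge3d_i/4-d_i/8>d_i/2$ for all other arms $k$ of the call. Thus $k^*$ becomes champion, remains champion and passes the check.

**Step 3. Time.** The guesses satisfy $1+\rho_{i+1}=(1+\rho_i)^2$, and $\rho_{i_*-1}\le\rho$. Consequently
$$\prod_{i\le i_*}(1+\rho_i)\le(1+\rho)^4,\qquad\frac1{d_{i_*}}\le\frac{2+\rho}\Delta,\qquad i_*\le\Big\lceil\log_2\frac1\Delta\Big\rceil.$$
A call in phase $i$ takes the time from $t$ to at most $(1+\rho_i)^{16}t+4M\nu_i$. Each phase has $2q$ calls. Phase $i_*$ therefore ends by time
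$$\Big(t_{\min}+8qM\sum_{i\le i_*}\nu_i\Big)(1+\rho)^{128q}.$$
The guesses decrease by a factor of at least 2, so $\sum_{i\le i_*}\nu_i=O\big((1+\rho)^2\Delta^{-2}\log\frac K{\delta\Delta}\big)$. The time bound follows from $qM\le2K$ and $128q+2\le260K/M$.

**Step 4. Memory.** The schedule of windows is a function of the clock. The state consists of the champion, one flag for the second pass, and $M+1$ counters. Since $1/d_{i_*}\le3/\Delta^2$, each counter has $O(\log\nu_{i_*})=O(b)$ bits. □

### A.7 Proof of Theorem 4

**Step 1. The optimal arm is never marked.** At most $2KJ$ counters are used over the run. By (11), with probability at least $1-\delta/2$, all have error less than $\Delta/16$. On this event $k^*$ is never marked, because no arm has a larger average mean on any interval.

**Step 2. Its competitors are marked.** Consider an iteration with $k^*\in S$, and another arm $k\in S$. Since $w\ge8\rho t$, Lemma 3 shows that the average of $\Delta_k$ over the window is at least $\Delta/2$. Gaps are at most 1, so at least $J\Delta/4$ of the $J$ sub-windows have average gap at least $\Delta/4$. These sub-windows depend only on the instance and the clock.

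On the event of Step 1, arm $k$ is marked if the pair $(k^*,k)$ is drawn in one of them. The probability that it is drawn in none is at most
$$\exp\big(-J\Delta/(4K^2)\big)\le\delta/(4K).$$
There are at most $2K$ pairs of an iteration and an arm of its set $S$. So, with probability at least $1-\delta$, arm $k^*$ wins every iteration in which it appears, and is output.

**Step 3. Time and memory.** An iteration takes the time from $t$ to at most $(1+\rho)^8t+4J\nu$. The total is at most $(t_{\min}+4qJ\nu)(1+\rho)^{8q}$, which gives the stated bound. The state consists of $M+1$ marks, three arm indices and two counters of $O(b)$ bits. □

### A.8 Proof of Corollaries 1 and 2

For Corollary 1, take logarithms in Theorem 1 and use $cK/\Delta^2\ge K/\Delta$. For the upper bounds, note that $b+\log K=O(\log(K/\Delta))$. When $C$ is large enough, $m$ bits therefore suffice for Theorem 4 with $M=\lfloor m/2\rfloor$, and for Theorem 3 with some $M=\Theta(m/b)$.

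For Corollary 2, apply Theorem 3 with $M=\lceil1/\Delta\rceil\le K$, for which $(1+\rho)^{K/M}\le e$. Conversely, if $m>cK$ then $m>c/\Delta$. If $m\le cK$, then $\rho\le1$ gives $1+\rho\ge2^\rho$, and Theorem 1 forces $2^{c/(m\Delta)}=O(\log(K/\Delta))$. □
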